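# A SHORT CONVERGENCE PROOF FOR THE INEXACT POTENTIAL REDUCTION METHOD FOR GENERALIZED NASH EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem of Dreves, Facchinei, Kanzow, and Sagratella for an interior-point method applied to the KKT system of a generalized Nash equilibrium problem with $C^2$ data. The hypotheses are the original ones: the Jacobian is nonsingular on the interior region where the method works, the centering parameters stay away from one, and the relative errors in the Newton equations tend to zero. The conclusion is that the residuals are bounded and every accumulation point solves the KKT system. One inequality bounds the residuals and shows that an accumulation point which is not a solution lies in the interior region. One application of the line search, at that point itself, then gives a contradiction.

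**Key words.** generalized Nash equilibrium problem, KKT conditions, potential reduction, Armijo rule, global convergence

**AMS subject classifications.** 90C30, 90C51, 91A10, 65K05

## 1. Introduction.

In a generalized Nash equilibrium problem (GNEP), each of $N$ players selects a vector $x^\nu\in\mathbb R^{n_\nu}$. Given the choices $x^{-\nu}$ of the others, player $\nu$ faces the program

$$\min_{x^\nu}\ \theta_\nu(x^\nu,x^{-\nu})\quad\text{s.t.}\quad g^\nu(x^\nu,x^{-\nu})\le 0, \tag{1.1}$$

where $\theta_\nu:\mathbb R^n\to\mathbb R$, $g^\nu:\mathbb R^n\to\mathbb R^{m_\nu}$, and $n:=\sum_\nu n_\nu$. We put $m:=\sum_\nu m_\nu$ and suppose that $m\ge1$. A point $x=(x^1,\dots,x^N)$ solves the GNEP if every block $x^\nu$ solves (1.1). Two assumptions are in force throughout:

A1. The objective and the constraint functions of player $\nu$ are convex in $x^\nu$.

A2. All $\theta_\nu$ and $g^\nu$ are twice continuously differentiable.

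Potential reduction methods for constrained equations were developed by Wang, Monteiro, and Pang [10] and by Monteiro and Pang [6]; see also [5, Chapter 11]. Dreves, Facchinei, Kanzow, and Sagratella [3] applied such a method to the KKT conditions of (1.1), allowing the Newton equations to be solved inexactly. The approach was later extended to quasi-variational inequalities [4] and combined with an LP-Newton method [2]. Dreves [1] studied its rate of convergence and, in that context, a lower bound on its stepsizes.

Our subject is the main convergence result of [3], Theorem 4.3 there. It says that if the Jacobian of the system is nonsingular on the interior region, and the centering and error parameters satisfy (3.6) below, then the residuals are bounded and all accumulation points are solutions. The proof in [3] is the closest earlier work, and we know of no simpler one in the literature. It uses compact truncated level sets of the potential, a bound on the search directions, and a descent property quoted from [5]. It then shows that the stepsizes tend to zero along a subsequence and analyzes the last rejected trial step.

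The proof given here needs neither these level sets nor any information on rejected steps, and it derives the descent property instead of quoting it. It rests on two observations. First, the monotonicity of the potential can be written as an inequality between functions that are continuous on the whole space, so it remains true at any accumulation point. Second, a stepsize that strictly passes the Armijo test for one point and direction also passes it for all nearby points and directions.

These ingredients have classical origins. Bounding the residual by the potential is standard for the potential function of Tanabe [8] and Todd and Ye [9]. The descent property belongs to the theory in [5], [6]. The exclusion of an accumulation point through a uniform decrease in its neighborhood, obtained by continuity, goes back to Zangwill [11] and Polak [7]. What we contribute is the shorter proof that results from combining them in this way.

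Section 2 recalls the KKT system. Section 3 states the method and proves the theorem. Sections 3.1 and 3.2, which are not needed for that proof, verify the conditions of [3] for nonsingularity and for bounded iterates, so that the full global convergence statement can be checked here.

Regarding notation, $\|\cdot\|$ is the Euclidean norm and $JH$ is the Jacobian of $H$. Inequalities between vectors, the product $\lambda\circ w$, and the positive part $g_+:=\max\{0,g\}$ are understood componentwise. A $P_0$-matrix is a square matrix with nonnegative principal minors.

## 2. The KKT conditions.

Let $L^\nu(x,\lambda^\nu):=\theta_\nu(x)+(\lambda^\nu)^Tg^\nu(x)$, and stack the data of the players into $\lambda:=(\lambda^\nu)_{\nu=1}^N$, $g:=(g^\nu)_{\nu=1}^N$, and $F(x,\lambda):=(\nabla_{x^\nu}L^\nu(x,\lambda^\nu))_{\nu=1}^N$. The KKT system of the game is

$$F(x,\lambda)=0,\qquad \lambda\ge0,\qquad g(x)\le0,\qquad \lambda^Tg(x)=0. \tag{2.1}$$

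If (2.1) holds, then $x$ solves the GNEP. Indeed, $x^\nu$ minimizes $L^\nu(\cdot,x^{-\nu},\lambda^\nu)$ by A1, so every $y^\nu$ that is feasible for (1.1) satisfies

$$\theta_\nu(x)=L^\nu(x,\lambda^\nu)\le L^\nu(y^\nu,x^{-\nu},\lambda^\nu)\le\theta_\nu(y^\nu,x^{-\nu}).$$

With slack variables $w\in\mathbb R^m$ and $z:=(x,\lambda,w)$, system (2.1) becomes

$$H(z)=0,\qquad z\in Z:=\mathbb R^n\times\mathbb R^m_+\times\mathbb R^m_+, \tag{2.2}$$

where

$$H(z):=\begin{pmatrix}F(x,\lambda)\\ v(z)\end{pmatrix},\qquad v(z):=\begin{pmatrix}g(x)+w\\ \lambda\circ w\end{pmatrix}\in\mathbb R^{2m}.$$

By A2, the map $H$ is continuously differentiable.

## 3. Interior-point method.

The method works in the region

$$Z_I:=\{z\in Z\mid v(z)>0\}=\{z\mid \lambda>0,\ w>0,\ g(x)+w>0\}.$$

The two descriptions agree because nonnegative numbers with a positive product are positive. The set $Z_I$ is open and contains no zero of $H$. For a fixed $\zeta>m$, the potential

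$$\psi(z):=\zeta\log\|H(z)\|^2-\sum_{i=1}^{2m}\log v_i(z)$$

is continuously differentiable on $Z_I$. The right-hand side of the centered Newton equation is

$$b(z,\sigma):=\sigma\mu(z)\,a-H(z),\qquad a:=\begin{pmatrix}0_n\\ 1_{2m}\end{pmatrix},\qquad \mu(z):=\frac{a^TH(z)}{\|a\|^2}=\frac1{2m}\sum_{i=1}^{2m}v_i(z).$$

In this notation, Algorithm 4.1 of [3] reads as follows.

**Algorithm 3.1** (Inexact potential reduction method).

(S.0) Take $z^0\in Z_I$ and $\beta,\gamma\in(0,1)$. Put $k:=0$.

(S.1) Terminate if $H(z^k)=0$.

(S.2) Select $\sigma_k\in[0,1)$ and $\eta_k\ge0$, and find $d^k$ with

$$\|JH(z^k)d^k-b(z^k,\sigma_k)\|\le\eta_k\|H(z^k)\|,\qquad \nabla\psi(z^k)^Td^k<0. \tag{3.1}$$

(S.3) Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ for which

$$z^k+td^k\in Z_I,\qquad \psi(z^k+td^k)\le\psi(z^k)+\gamma t\,\nabla\psi(z^k)^Td^k. \tag{3.2}$$

(S.4) Put $z^{k+1}:=z^k+t_kd^k$, increase $k$ by one, and return to (S.1).

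We first compute the slope of $\psi$ along an exact Newton direction.

**Lemma 3.2.** *If $z\in Z_I$, $\sigma\in[0,1)$, and $JH(z)d=b(z,\sigma)$, then*

$$\nabla\psi(z)^Td\le-2(1-\sigma)(\zeta-m)<0. \tag{3.3}$$

*Proof.* We drop the argument $z$. The derivatives of $H$ and $v_i$ along $d$ are $\sigma\mu a-H$ and $\sigma\mu-v_i$, and $a^TH=2m\mu$. Hence

$$\nabla\psi^Td=2\zeta\left(\sigma\,\frac{2m\mu^2}{\|H\|^2}-1\right)-\left(\sigma\mu\sum_{i=1}^{2m}\frac1{v_i}-2m\right).$$

The Cauchy–Schwarz inequality gives $2m\mu^2\le\|v\|^2\le\|H\|^2$ and $\mu\sum_i1/v_i\ge2m$. So the right-hand side is at most $2\zeta(\sigma-1)-2m(\sigma-1)$. ∎

*Remark* 3.3. Let $z\in Z_I$ and $\nabla\psi(z)^Td<0$. Since $Z_I$ is open and $\gamma<1$, the definition of the derivative shows that all small $t>0$ satisfy

$$z+td\in Z_I,\qquad \psi(z+td)<\psi(z)+\gamma t\,\nabla\psi(z)^Td. \tag{3.4}$$

Thus (S.3) can always be carried out. If $JH$ is nonsingular on $Z_I$, then so can (S.2), because $JH(z^k)^{-1}b(z^k,\sigma_k)$ satisfies (3.1) by Lemma 3.2. In that case the algorithm is well defined. Its iterates stay in $Z_I$, so it never stops in (S.1).

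We can now prove [3, Theorem 4.3].

**Theorem 3.4.** *Let $JH$ be nonsingular on $Z_I$, and let $\{z^k\}$ be generated by Algorithm 3.1.*

(a) *The sequence $\{H(z^k)\}$ is bounded. More precisely,*

$$\|H(z^k)\|^{2(\zeta-m)}\le e^{\psi(z^0)}\quad\text{for all }k. \tag{3.5}$$

(b) *Every accumulation point of $\{z^k\}$ solves* (2.2), *provided that*

$$\limsup_{k\to\infty}\sigma_k<1\quad\text{and}\quad\lim_{k\to\infty}\eta_k=0. \tag{3.6}$$

*Proof.* By (3.1) and (3.2), the values $\psi(z^k)$ decrease. Exponentiating $\psi(z^k)\le\psi(z^0)$ shows that every iterate satisfies

$$\|H(z)\|^{2\zeta}\le e^{\psi(z^0)}\prod_{i=1}^{2m}v_i(z). \tag{3.7}$$

The product is at most $\|H(z)\|^{2m}$, which proves (a).

For (b), let $z^*$ be an accumulation point. Choose a subsequence $K$ along which $z^k\to z^*$ and $\sigma_k\to\sigma_*\in[0,1)$. By continuity, $z^*\in Z$, $v(z^*)\ge0$, and (3.7) holds at $z^*$. Suppose that $H(z^*)\ne0$. Then (3.7) forces $v(z^*)>0$, that is, $z^*\in Z_I$. In particular, $JH(z^*)$ is nonsingular, and the decreasing sequence $\psi(z^k)$ has the limit $\psi(z^*)$.

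By (3.1) and $\eta_k\to0$, we have $JH(z^k)d^k\to b(z^*,\sigma_*)$ along $K$. Matrix inversion is continuous, so along $K$

$$d^k\to d^*:=JH(z^*)^{-1}b(z^*,\sigma_*).$$

Lemma 3.2 gives $\nabla\psi(z^*)^Td^*<0$. By Remark 3.3, we can fix $t\in\{1,\beta,\beta^2,\dots\}$ such that $(z^*,d^*)$ satisfies (3.4). For this $t$, the conditions (3.4) define an open set of pairs $(z,d)$, so $(z^k,d^k)$ satisfies them for all large $k\in K$. For these $k$, the maximality of $t_k$ gives $t_k\ge t$, and therefore

$$\psi(z^{k+1})-\psi(z^k)\le\gamma t\,\nabla\psi(z^k)^Td^k.$$

Along $K$, the left-hand side tends to $0$ and the right-hand side tends to $\gamma t\,\nabla\psi(z^*)^Td^*<0$. This contradiction shows that $H(z^*)=0$. ∎

*Remark* 3.5. The following steps of the proof in [3] are no longer needed.

(a) The coercivity of the potential as a function of $H$, and the compactness of its level sets outside a ball around the origin. Inequality (3.7) replaces both.

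(b) The uniform bounds on $JH(z^k)^{-1}$ and $d^k$, and the extraction of a convergent subsequence of directions. The limit $d^*$ is given by a formula.

(c) The proof that $t_k\to0$ along a subsequence, the check that the rejected step $t_k/\beta$ stays in $Z_I$, and the limit of difference quotients with moving base points, which rests on the mean value theorem. We take a difference quotient only at the fixed point $z^*$.

### 3.1. Nonsingularity conditions.

The hypothesis on $JH$ can be checked through the following criterion, which is [3, Theorem 4.6]. We use the same elimination as [3]. Let $E(x)$ be the block diagonal matrix whose $\nu$th block has the columns $\nabla_{x^\nu}g_i^\nu(x)$, $i=1,\dots,m_\nu$.

**Theorem 3.6.** *Let $\lambda,w>0$. If $J_xF(x,\lambda)$ is nonsingular and $M:=Jg(x)\,J_xF(x,\lambda)^{-1}E(x)$ is a $P_0$-matrix, then $JH(x,\lambda,w)$ is nonsingular.*

*Proof.* A vector $(q^1,q^2,q^3)$ in the kernel of $JH$ satisfies

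$$J_xF\,q^1+Eq^2=0,\qquad Jg\,q^1+q^3=0,\qquad w\circ q^2+\lambda\circ q^3=0.$$

The first two equations give $q^1=-(J_xF)^{-1}Eq^2$ and $q^3=Mq^2$. The third then reads $(D+M)q^2=0$, where $D:=\operatorname{diag}(w_i/\lambda_i)$. By multilinearity of the determinant,

$$\det(D+M)=\sum_{\alpha\subseteq\{1,\dots,m\}}\det(M_{\alpha\alpha})\prod_{i\notin\alpha}D_{ii}\ \ge\ \det D>0,$$

where the empty minor equals one. Hence $q^2=0$, and then $q^1=0$ and $q^3=0$. ∎

### 3.2. Boundedness.

Accumulation points exist under the hypotheses of [3, Theorem 4.10]. We prove this by the usual normalization of the multipliers.

**Theorem 3.7.** *Let $JH$ be nonsingular on $Z_I$, and suppose that*

(a) *$\|g_+(x)\|\to\infty$ as $\|x\|\to\infty$;*

(b) *for every $x$ and $\nu$ there is $h\in\mathbb R^{n_\nu}$ such that $\nabla_{x^\nu}g_i^\nu(x)^Th<0$ for all $i$ with $g_i^\nu(x)\ge0$ (the extended Mangasarian–Fromovitz condition).*

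*Then every sequence $z^k=(x^k,\lambda^k,w^k)$ generated by Algorithm 3.1 is bounded.*

*Proof.* By Theorem 3.4(a), the vectors $F(x^k,\lambda^k)$, $g(x^k)+w^k$, and $\lambda^k\circ w^k$ are bounded. Since $0\le g_+(x^k)\le g(x^k)+w^k$, hypothesis (a) bounds $\{x^k\}$, and then $\{w^k\}$ is bounded too.

Suppose that the multipliers $\lambda^{k,\nu}$ of some player $\nu$ are unbounded. Along a subsequence we have $\|\lambda^{k,\nu}\|\to\infty$, $x^k\to x^*$, and $\lambda^{k,\nu}/\|\lambda^{k,\nu}\|\to\xi$, where $\xi\ge0$ and $\|\xi\|=1$. Dividing the $\nu$th block of $F(x^k,\lambda^k)$ by $\|\lambda^{k,\nu}\|$ and passing to the limit gives

$$\sum_{i=1}^{m_\nu}\xi_i\nabla_{x^\nu}g_i^\nu(x^*)=0. \tag{3.8}$$

If $\xi_i>0$, then $\lambda_i^{k,\nu}\to\infty$ and hence $w_i^{k,\nu}\to0$. As $g_i^\nu(x^k)+w_i^{k,\nu}>0$, it follows that $g_i^\nu(x^*)\ge0$. The left-hand side of (3.8) therefore has a negative inner product with the vector $h$ that hypothesis (b) provides at $x^*$, which is impossible. ∎

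**Corollary 3.8.** *Assume the matrix conditions of Theorem 3.6 at every point of $Z_I$, hypotheses* (a) *and* (b) *of Theorem 3.7, and* (3.6). *Then Algorithm 3.1 generates a bounded sequence with $H(z^k)\to0$, and the $x$-part of each accumulation point solves the GNEP.*

*Proof.* Theorem 3.6 makes $JH$ nonsingular on $Z_I$, so the sequence is well defined by Remark 3.3 and bounded by Theorem 3.7. By Theorem 3.4, all its accumulation points solve (2.2). Boundedness and continuity then give $H(z^k)\to0$, and the last assertion follows from section 2. ∎
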